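\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Polynomial margins of strong regularity for a class of randomly perturbed convex composite optimization problems}
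\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how strongly regular a convex composite problem becomes when its linear term and its offsets receive Gaussian noise of size $\sigma$, while its linear operator, normalized to be an isometry, is left unchanged. For arbitrary closed convex functions, we first prove that any fixed Lipschitz convex test function has polynomially bounded curvature at the primal-dual solution with high probability. We then introduce $V$-controlled functions, for which the curvature of one $V$-Lipschitz convex function dominates the variation of the Jacobian of the proximal mapping. For these functions, with probability at least $1-\delta$, every KKT point of size less than $R$ is strongly regular. Its modulus, the inverse radius of strong regularity and the inverse radius of quadratic convergence of the semismooth Newton method are bounded by polynomials in the dimension, $V$, $R$, $1/\sigma$ and $1/\delta$. We show that every Lov\'asz extension of a submodular function on $\nu$ elements is $16\nu^{3/2}$-controlled, and that control passes from a symmetric function to its spectral function at polynomial cost. Polynomial bounds for the augmented Lagrangian method and its Newton systems near the solution follow. For the von Neumann entropy problem with robustly feasible constraints and bounded trace, the bounds are independent of the entropy weight in $[0,1]$ and of the lower bound on the eigenvalues.
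\end{abstract}

\section{Introduction}

This paper concerns the convex composite optimization problem
\[
(P)\qquad \min_{x\in\R^n}\ f(\mathcal{A}x-b)+h(\mathcal{B}x-c)-\ip{a}{x},
\]
where $f$ and $h$ are proper lower semicontinuous convex functions on $\R^{m_1}$ and $\R^{m_2}$, and $\mathcal A$, $\mathcal B$ are linear mappings. Put $m:=m_1+m_2$, $\K:=(\mathcal A,\mathcal B)$, $q:=(b,c)$ and $g(w_1,w_2):=f(w_1)+h(w_2)$. The dual problem is
\[
(D)\qquad \min_{u\in\R^m}\big\{g^*(u)+\ip{q}{u}\ \big|\ \K^*u=a\big\},
\]
and the Karush-Kuhn-Tucker (KKT) system reads
\begin{equation}\label{kkt}
\K^*u=a,\qquad u\in\partial g(\K x-q).
\end{equation}

A solution of \eqref{kkt} is strongly regular in the sense of Robinson \cite{Robinson} if it extends to a locally unique Lipschitz function of $(a,q)$. Sun \cite{Sun} and Chan and Sun \cite{ChanSun} characterized this property in semidefinite programming; see \cite{TangWang,MaSun} for $C^2$-cone reducible problems. Wang and Tang \cite{WangTang} studied problem $(P)$ under cone reducibility of $f,h,f^*,h^*$ and two further hypotheses. They showed that strong regularity amounts to nondegeneracy of both $(P)$ and $(D)$. They also showed that dual nondegeneracy is exactly what makes the Newton systems of the augmented Lagrangian method (ALM) nonsingular at the solution.

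These results say when the ALM and the semismooth Newton (SSN) method are eventually fast. They do not bound the modulus of strong regularity, or the size of the region in which the fast convergence occurs. The experiments in \cite{WangTang} show why this matters. On random von Neumann entropy problems the Newton systems were ill conditioned, and they generally became worse as the entropy weight decreased. This raises the question of whether a typical instance of $(P)$ is strongly regular with a useful margin, and whether the margin must deteriorate with the parameters of $f$ and $h$.

Genericity theorems, such as \cite{AHO} for semidefinite programs and \cite{DIL} for semialgebraic problems, show that the bad data form a null set but give no margin. Polynomial margins for perturbed linear programs go back to Spielman and Teng \cite{ST}, and \cite{BBHK} analyzes the simplex method without perturbing the constraint matrix. Amelunxen and B\"urgisser \cite{AB} bound the average condition of conic feasibility problems. The recent preprints \cite{SDPpoly,SDPrank} concern the solvability, rank and stability of typical semidefinite programs, and \cite{CC} studies smoothed iteration complexity in continuous optimization. We are not aware of polynomial bounds on the radius of strong regularity that cover spectral functions such as the entropy, or arbitrary submodular regularizers.

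Our starting point is the vector $z=\K x-q+u$ attached to a KKT point. When $\K$ is an isometry and $(a,q)$ is perturbed by Gaussian noise of size $\sigma$, the law of $z$ depends on $g$ and $\K$ in a complicated way. Nevertheless, Theorem~\ref{thm:alex} shows that every $V$-Lipschitz convex function has curvature at most $t$ at $z$, except with probability $\sqrt m\,V/(\sigma t)$. This holds for all $g$ and $\K$, and it is optimal up to a constant factor.

It then suffices to find one convex function whose curvature detects where $\Prox_g$ fails to be smooth. We call $g$ \emph{$V$-controlled} if there is such a function with Lipschitz constant $V$ (Definition~\ref{def:control}). This property does not involve $\K$ and is invariant under conjugation. For $V$-controlled $g$ and $\sigma\le1\le R$, our main result, Theorem~\ref{thm:main}, shows that with probability at least $1-\delta$ every KKT point with $\|z\|<R$ is strongly regular, with
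\[
\text{modulus}\ \le\ \frac{12\sqrt m\,R}{\sigma\delta},\qquad
\text{radius of quadratic convergence}\ \ge\ \frac{(\sigma\delta)^2}{72\,mRV}.
\]
The radius of strong regularity is at least the second bound divided by the first.

Two further theorems give polynomial values of $V$. Theorem~\ref{thm:lovasz} treats all Lov\'asz extensions of submodular functions, although their proximal mappings may have exponentially many pieces. Theorem~\ref{thm:spectral} transfers control from vectors to eigenvalues and singular values. Together they cover graph total variation, the fused and clustered lasso, the semidefinite and second-order cones, the nuclear, spectral and Ky Fan norms, the log-determinant and the von Neumann entropy. In each case $V$ is independent of the weight attached to the function. Some hypothesis of this kind is necessary, and cone reducibility cannot replace it (Remark~\ref{rem:necessary}).

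Section~\ref{sec:prelim} fixes the model and the definitions. Section~\ref{sec:main} proves the probabilistic estimates and the main theorem, and Section~\ref{sec:control} identifies controlled functions. Section~\ref{sec:alm} derives the consequences for the ALM and the SSN method. Section~\ref{sec:entropy} treats the entropy problem, and Section~\ref{sec:conclusion} concludes.

\subsection{Additional notations}
We write $\B(x,r)$ for a closed ball and $\mathcal S^N$ for the symmetric matrices of order $N$. Vectors and matrix variables carry the Euclidean (Frobenius) norm. Linear operators carry the operator norm unless $\|\cdot\|_F$ is written. The indicator function of a set $D$ is $\delta_D$. For a Lipschitz mapping $F$, the Jacobian $F'$ exists almost everywhere, and $\partial F$ is Clarke's generalized Jacobian. The letter $\xi$ denotes a standard Gaussian vector.

\section{Preliminaries}\label{sec:prelim}

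Standard facts of variational analysis are taken from \cite{RW}. Let $P:=\Prox_g$. This mapping is firmly nonexpansive, that is, $\ip{P(y)-P(z)}{y-z}\ge\|P(y)-P(z)\|^2$; equivalently, $2P-I$ is nonexpansive. Its Jacobians are symmetric with eigenvalues in $[0,1]$, so any two of them differ by at most $1$ in norm.

\begin{assumption}\label{ass}
The function $g$ and the operator $\K$ are fixed, and $\K^*\K=I$. With $\Pi:=\K\K^*$, the data $(a,q)$ are random and
\[
d:=\K a-(I-\Pi)q
\]
is Gaussian with arbitrary mean and covariance at least $\sigma^2I$, where $0<\sigma\le1$.
\end{assumption}

\begin{remark}\label{rem:normalize}
The condition on $d$ holds if independent $N(0,\sigma^2)$ variables are added to the entries of $a$ and $q$. Any injective $\K$ becomes an isometry in the variable $(\K^*\K)^{1/2}x$. If $\|\K\|\le1$, this substitution can only increase the covariance of $a$. Our results therefore apply to every injective $\K$ with $\|\K\|\le1$, provided that $x$ is measured by $\|\K x\|$ and $a$ by the dual norm.
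\end{remark}

We rewrite \eqref{kkt} by means of the mapping
\[
F(z):=(I-\Pi)P(z)+\Pi\,(z-P(z)),
\]
which is familiar from Douglas-Rachford splitting and Spingarn's partial inverse \cite{Spingarn}.

\begin{lemma}\label{lem:F}
The mapping $F$ is firmly nonexpansive, and each set $F^{-1}(d)$ is convex. The formula
\begin{equation}\label{recover}
(x,u)=\big(\K^*(P(z)+q),\ z-P(z)\big)
\end{equation}
is a bijection from $F^{-1}(d)$ onto the set of KKT points, with inverse $z=\K x-q+u$.
\end{lemma}
\begin{proof}
We have $2F-I=(I-2\Pi)(2P-I)$, and $I-2\Pi$ is orthogonal. So $F$ is firmly nonexpansive. In particular it is maximal monotone, and its fibers are convex. Next, $u\in\partial g(w)$ means that $w=P(z)$ and $u=z-P(z)$ for $z=w+u$. The vector $w$ has the form $\K x-q$ if and only if $(I-\Pi)w=-(I-\Pi)q$, and $\K^*u=a$ if and only if $\Pi u=\K a$. These two equations together say $F(z)=d$.
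\end{proof}

We call $\|z\|$ the \emph{size} of the KKT point. For a convex function $\psi:\R^m\to\R$, we define its \emph{curvature} at $z$ by
\[
\Theta_\psi(z):=\sup_{y\ne0}\frac{\psi(z+y)+\psi(z-y)-2\psi(z)}{\|y\|^2}\in[0,+\infty].
\]
Quantities of this type are standard in elliptic regularity theory \cite{CaffarelliCabre}. The function $\Theta_\psi$ is lower semicontinuous, and it does not decrease when a convex function is added to $\psi$. For the absolute value on $\R$, the choice $y=2s$ gives
\begin{equation}\label{abs}
\Theta_{|\cdot|}(s)\ge 1/(2|s|),
\end{equation}
and both sides are infinite at $s=0$.

\begin{definition}\label{def:control}
Let $V\ge1$ and let $D\subseteq\R^m$ be convex with nonempty interior. We say that $g$ is \emph{$V$-controlled on $D$} if there is a $V$-Lipschitz convex function $\psi:\R^m\to\R$ such that
\begin{equation}\label{control}
\|P'(y)-P'(z)\|\le\max\{V,\Theta_\psi(z)\}\,\|y-z\|\quad\text{for almost all }(y,z)\in D\times D.
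\end{equation}
When $D=\R^m$ we say that $g$ is \emph{$V$-controlled}.
\end{definition}

The idea of dominating a mapping by one convex function comes from the delta-convex mappings of Vesel\'y and Zaj\'{\i}\v{c}ek \cite{VZ}. Note that \eqref{control} allows $P'$ to jump, because $\Theta_\psi$ blows up near the kinks of $\psi$.

\section{The margins of strong regularity}\label{sec:main}

We first prove two estimates that hold for every $g$. Both use Gaussian integration by parts: $\E\dv Y(\xi)=\E\ip{\xi}{Y(\xi)}$ for a locally Lipschitz vector field $Y$ whose derivative has polynomial growth. Statisticians use this identity to study the degrees of freedom of convex estimators \cite{MW,BZ}.

The following lemma turns large curvature at any scale into a large Laplacian. The function it constructs is the regularization of Lasry and Lions \cite{LL}.

\begin{lemma}\label{lem:envelope}
Let $\psi$ be convex and $V$-Lipschitz, and let $t>0$. There is a convex $V$-Lipschitz function $\widetilde\psi$ with Lipschitz gradient such that $\Tr\nabla^2\widetilde\psi\ge t$ almost everywhere on $\{\Theta_\psi>t\}$. It depends only on the coordinates on which $\psi$ depends.
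\end{lemma}
\begin{proof}
Define
\[
\psi^t(y):=\max_{w}\Big\{\psi(w)-\frac t2\|w-y\|^2\Big\},\qquad
\widetilde\psi(z):=\min_y\Big\{\psi^t(y)+\frac t2\|z-y\|^2\Big\}.
\]
The substitution $w=y+s$ shows that $\psi^t$ is convex and $V$-Lipschitz. So is its Moreau envelope $\widetilde\psi$, whose gradient is $t$-Lipschitz. The last assertion is clear from the formulas.

Let $X(y)\subseteq\B(y,2V/t)$ be the set of maximizers in the definition of $\psi^t(y)$. By \cite[Theorem 10.31]{RW}, $\partial\psi^t(y)=t(\conv X(y)-y)$. Hence $y$ is the minimizer in the definition of $\widetilde\psi(z)$ if and only if $z\in\conv X(y)$, and
\begin{equation}\label{envgrad}
\nabla\widetilde\psi(z)=t(z-y)\quad\text{for all }z\in\conv X(y).
\end{equation}
Fix $z$ and its minimizer $y$. If $z\in X(y)$, comparing $z$ with $z\pm s$ and adding the two inequalities gives $\Theta_\psi(z)\le t$. So if $\Theta_\psi(z)>t$, the set $\conv X(y)$ contains a nontrivial segment starting at $z$. If $\nabla\widetilde\psi$ is differentiable at such a point, \eqref{envgrad} shows that $t$ is an eigenvalue of the positive semidefinite matrix $\nabla^2\widetilde\psi(z)$.
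\end{proof}

\begin{theorem}\label{thm:alex}
Let Assumption~\ref{ass} hold, with $g$ any proper lower semicontinuous convex function. Let $\psi:\R^m\to\R$ be a fixed $V$-Lipschitz convex function that depends on at most $k\le m$ coordinates. Then for all $t>0$,
\[
\Prob\big\{\text{there is }z\in F^{-1}(d)\text{ with }\Theta_\psi(z)>t\big\}\le\frac{\sqrt k\,V}{\sigma t}.
\]
\end{theorem}
\begin{proof}
In law, $d=d_0+\sigma\xi$ with $d_0$ independent of $\xi$. After conditioning, we may take $d_0$ to be constant. Let $\omega$ be the density of $d$ and let $O$ be the open set $\{\Theta_\psi>t\}$.

For $0<\epsilon<1$ put $F_\epsilon:=(1-\epsilon)F+\epsilon I$. This mapping is firmly nonexpansive and strongly monotone. It is thus a bi-Lipschitz bijection, and its inverse $Z$ satisfies $\ip{Z(e)-Z(e')}{e-e'}\ge\|e-e'\|^2$. So the symmetric part of $Z'$ is at least $I$ almost everywhere.

The vector field $Y:=\nabla\widetilde\psi\circ Z$ is Lipschitz, is bounded by $V$, and has at most $k$ nonzero components. Since $F_\epsilon$ maps null sets to null sets, the chain rule holds almost everywhere. The Hessian of $\widetilde\psi$ is symmetric and positive semidefinite, so Lemma~\ref{lem:envelope} yields
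\[
\dv Y=\Tr\big(\nabla^2\widetilde\psi(Z)\,Z'\big)\ge\Tr\nabla^2\widetilde\psi(Z)\ge t\,\mathbf 1_{\{Z\in O\}}\quad\text{almost everywhere}.
\]
A change of variables and an integration by parts give
\[
t\int_O\omega(F_\epsilon(z))\,|\det F_\epsilon'(z)|\,dz=t\,\Prob\{Z(d)\in O\}\le\frac1\sigma\,\E\ip{\xi}{Y(d)}\le\frac{\sqrt k\,V}{\sigma}.
\]
By Fatou's lemma, the integral on the left obeys the same bound at $\epsilon=0$. By the area formula, that integral is at least $\Prob\{d\in F(O)\}$.
\end{proof}

\begin{remark}
The bound is optimal up to a constant factor. Take $\K=I$, $g=\delta_{\{0\}}$ and $d=\sigma\xi$, so that $z=\sigma\xi$. For $\psi=V\|\cdot\|_1/\sqrt m$, \eqref{abs} gives $\Theta_\psi(z)>t$ whenever $\min_i|z_i|<V/(2t\sqrt m)$. This event has probability at least a constant times $\min\{1,\sqrt m\,V/(\sigma t)\}$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:alex} contains a Wegner-type estimate; see \cite{APSSS} for the case of a fixed matrix plus Gaussian noise. Suppose that $z$ has a block $Z\in\mathcal S^N$. Fix $s\in\R$ and take $\psi(z)=\Tr|Z-sI|$. By \eqref{abs}, the probability that some KKT point has an eigenvalue of $Z$ in $(s-\eta,s+\eta)$ is at most $2N^{3/2}\eta/\sigma$, whatever $g$ and $\K$ are.
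\end{remark}

The second estimate concerns the Jacobian at the solution. Monotonicity bounds the symmetric part of its inverse by a divergence. The skew part couples the primal and dual variables and needs a separate argument.

\begin{proposition}\label{prop:modulus}
Let Assumption~\ref{ass} hold and let $R,t>0$. Outside an event of probability at most $3\sqrt m\,R/(\sigma t)$, every $z\in F^{-1}(d)$ with $\|z\|<R$ is a point where $F'(z)$ exists, is nonsingular, and satisfies $\|F'(z)^{-1}\|\le t$.
\end{proposition}
\begin{proof}
First let $Y:\R^m\to\R^m$ be smooth and monotone, with bounded derivatives and $\|Y\|\le R$. We claim that
\begin{equation}\label{monobound}
\E\|Y'(\xi)\|\le3\sqrt m\,R.
\end{equation}
Write $M=Y'(\xi)=M_s+M_a$ with $M_s\succeq0$ symmetric and $M_a$ skew. Put $T=\Tr M\ge0$ and $s=\ip{\xi}{Y(\xi)}$. Then $\|M_s\|_F\le T$ and $\E T=\E s\le\sqrt m\,R$. Moreover,
\[
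\|M_a\|_F^2=\|M_s\|_F^2-\Tr M^2\le T^2-\Tr M^2.
\]
The second-order Stein identity \cite{BZ} states that $\E(s-T)^2=\E\|Y(\xi)\|^2+\E\Tr M^2$. Therefore
\[
\E\|M_a\|_F^2\le R^2+\E(2sT-s^2)\le R^2+2R\,\E(\|\xi\|T)-\E s^2.
\]
Integration by parts for the field $\|\xi\|Y(\xi)$ gives $\E(\|\xi\|T)=\E(\|\xi\|s-s/\|\xi\|)\le\E(\|\xi\|s)+R$. Since $2R\|\xi\|s-s^2\le R^2\|\xi\|^2$, we get $\E\|M_a\|_F^2\le(m+3)R^2\le4mR^2$. This proves \eqref{monobound}.

As before, let $d=d_0+\sigma\xi$ with $d_0$ constant. The operator $S:=(F+\partial\delta_{\B(0,R)})^{-1}$ is maximal monotone, is defined everywhere, and takes values in $\B(0,R)$. By Mignot's theorem \cite[Theorem 12.65]{RW}, it is single-valued and differentiable at almost every point. Convolve $S$ with smooth, nonnegative, compactly supported mollifiers. The resulting fields are monotone, are bounded by $R$, and have bounded derivatives. Their Jacobians converge to $S'$ wherever $S$ is differentiable. By \eqref{monobound} and Fatou's lemma, $\E\|S'(d)\|\le3\sqrt m\,R/\sigma$.

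Hence, outside an event of the stated probability, $S'(d)$ exists and $\|S'(d)\|\le t$. Since $F$ maps null sets to null sets, we may also assume that $F$ is differentiable at every point of $F^{-1}(d)$. Let $F(z)=d$ and $\|z\|<R$. Then $S(d)=\{z\}$. For $d'$ near $d$, the set $S(d')$ lies in the interior of $\B(0,R)$, so $F(S(d'))=\{d'\}$. Differentiating gives $F'(z)S'(d)=I$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $g$ be $V$-controlled. For $R\ge1$ and $0<\delta<1$, set
\[
\kappa:=\frac{6\sqrt m\,R}{\sigma\delta},\qquad \ell:=\frac{2\sqrt m\,V}{\sigma\delta},\qquad r:=\frac1{6\kappa\ell},\qquad\rho:=\frac{r}{2\kappa}.
\]
With probability at least $1-\delta$, either \eqref{kkt} has no solution of size less than $R$, or it has a unique solution $(\bar x,\bar u)$ and the following statements hold for $\bar z:=\K\bar x-q+\bar u$.
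\begin{enumerate}
\item For all $z\in\B(\bar z,r)$, each $J\in\partial F(z)$ is nonsingular, with $\|J^{-1}\|\le2\kappa$ and $\|J-F'(\bar z)\|\le\ell\|z-\bar z\|$.
\item The mapping $F^{-1}$ is single-valued and $2\kappa$-Lipschitz on $\B(d,\rho)$. The solution mapping of \eqref{kkt} is single-valued and $2\kappa$-Lipschitz on $\B((a,q),\rho)$. In particular, $(\bar x,\bar u)$ is strongly regular.
\item For all $z\in\B(\bar z,r)$ and $J\in\partial F(z)$, the SSN iterate $z^+:=z-J^{-1}(F(z)-d)$ satisfies $\|z^+-\bar z\|\le\|z-\bar z\|^2/(2r)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\psi$ be as in \eqref{control}. Apply Theorem~\ref{thm:alex} with $t=\ell$ and Proposition~\ref{prop:modulus} with $t=\kappa$. Each excludes an event of probability at most $\delta/2$. By Fubini's theorem, for all $z$ outside a null set, \eqref{control} holds for almost all $y$. Almost surely $F^{-1}(d)$ avoids this null set.

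Work outside these events, and let $F(\bar z)=d$ with $\|\bar z\|<R$. Put $J_0:=F'(\bar z)$. Then $\|J_0^{-1}\|\le\kappa$. Since $V\le\ell$ and $F'=\Pi+(I-2\Pi)P'$, we have $\|F'(y)-J_0\|\le\ell\|y-\bar z\|$ for almost all $y$. It follows that
\begin{equation}\label{lipball}
F-J_0\ \text{ is $\ell s$-Lipschitz on }\B(\bar z,s)\text{ for every }s>0.
\end{equation}
Letting $s\downarrow\|z-\bar z\|$ gives $\|J-J_0\|\le\ell\|z-\bar z\|$ for all $J\in\partial F(z)$. On $\B(\bar z,r)$ this is at most $1/(6\kappa)$, so $\|J^{-1}\|\le6\kappa/5$. This proves statement 1.

Let $\|d'-d\|\le\rho$. By \eqref{lipball}, the mapping $z\mapsto z-J_0^{-1}(F(z)-d')$ is a $\frac16$-contraction on $\B(\bar z,r)$, and it moves $\bar z$ by at most $r/2$. It therefore has exactly one fixed point in this ball. The fixed point is interior, and it is $\frac65\kappa$-Lipschitz in $d'$. The convex set $F^{-1}(d')$ thus consists of this point alone.

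Let $\Delta$ denote the difference between two instances. Then $\|\Delta d\|\le\|\Delta(a,q)\|$. Formula \eqref{recover} and firm nonexpansiveness give $\|\Delta(x,u)\|\le\|\Delta z\|+\|\Delta q\|$. As $\frac65\kappa+1\le2\kappa$, statement 2 follows.

Finally, \eqref{lipball} and statement 1 give $\|F(z)-d-J(z-\bar z)\|\le2\ell\|z-\bar z\|^2$. Multiplying by $\|J^{-1}\|\le\frac65\kappa$ proves statement 3.
\end{proof}

\begin{remark}\label{rem:necessary}
The hypothesis on $g$ cannot be dropped. Let $m=1$ and $\K=1$, so that $F^{-1}=I+\partial g^*$. If $g^*$ is $1$-Lipschitz with a dense set of kinks, no KKT point is strongly regular. If instead its kinks form a finite grid on an interval that contains $d$ with high probability, the radius of strong regularity is then at most the mesh, which can be arbitrarily small. In the second example $g$ and $g^*$ are polyhedral, hence $C^2$-cone reducible.
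\end{remark}

\section{Controlled functions}\label{sec:control}

To apply Theorem~\ref{thm:main} we need polynomial values of $V$. This section involves neither $\K$ nor the noise.

\subsection{Elementary rules}

\begin{lemma}\label{lem:criterion}
Let $\psi_1,\dots,\psi_k$ be convex functions with Lipschitz constants $L_1,\dots,L_k$. Suppose that
\[
\|P'(y)-P'(z)\|\le\max_j\|\nabla\psi_j(y)-\nabla\psi_j(z)\|\quad\text{for almost all }(y,z).
\]
Then $g$ is $\max\{1,4\sum_jL_j\}$-controlled.
\end{lemma}
\begin{proof}
Fix $j$ and a point $z$ where $\psi_j$ is differentiable, and let $t=\Theta_{\psi_j}(z)$. The convex function $\eta(s):=\psi_j(z+s)-\psi_j(z)-\ip{\nabla\psi_j(z)}{s}$ is nonnegative and satisfies $\eta(s)\le\eta(s)+\eta(-s)\le t\|s\|^2$. If $v=\nabla\eta(s)\neq0$, convexity gives
\[
\|s\|\,\|v\|\le\eta\big(s+\|s\|v/\|v\|\big)\le4t\|s\|^2.
\]
So $\|\nabla\psi_j(y)-\nabla\psi_j(z)\|\le4\Theta_{\psi_j}(z)\|y-z\|$, and \eqref{control} holds with $\psi=4\sum_j\psi_j$.
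\end{proof}

\begin{proposition}\label{prop:rules}
The following statements hold.
\begin{enumerate}
\item If $g$ is $V$-controlled, so is $g^*$.
\item If each $g_j$ is $V_j$-controlled, then $\sum_jg_j(w_j)$ is $(\sum_jV_j^2)^{1/2}$-controlled.
\item A finite convex function with a $V$-Lipschitz Hessian, $V\ge1$, is $V$-controlled.
\item If $m=1$ and $P'$ has a version of total variation at most $v$, then $g$ is $\max\{1,2v\}$-controlled.
\item If $P$ is affine on each cell of an arrangement of $k\ge1$ hyperplanes, then $g$ is $2k$-controlled.
\end{enumerate}
\end{proposition}
\begin{proof}
Statement 1 follows from $\Prox_{g^*}=I-P$. In statement 2, $P'$ is block diagonal and we take $\psi(z)=\sum_j\psi_j(z_j)$. In statement 3, $P'=(I+\nabla^2g\circ P)^{-1}$ is $V$-Lipschitz and we take $\psi=0$. The last two statements follow from Lemma~\ref{lem:criterion}. For statement 4, let $\psi_1'(s)$ be the variation of $P'$ on $(-\infty,s]$ minus $v/2$. For statement 5, let $\psi_j$ be half the distance to the $j$th hyperplane.
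\end{proof}

On the line $0\le P'\le1$. So $v=1$ works if $P$ is convex, and $v=3$ works if $P$ is convex or concave on each of two complementary half-lines. This covers the indicators of closed intervals and the functions $-\mu\log s$ and $\mu|s|^p$, for all $\mu>0$ and $p\ge1$.

\subsection{Submodular functions}

Let $\beta$ be a real submodular function on the subsets of $[\nu]:=\{1,\dots,\nu\}$ with $\beta(\emptyset)=0$. Write $u(A):=\sum_{i\in A}u_i$. The Lov\'asz extension $\widehat\beta$ is the support function of the polytope
\[
B_\beta:=\{u\in\R^\nu\mid u(A)\le\beta(A)\text{ for all }A,\ \ u([\nu])=\beta([\nu])\}.
\]
We use the following standard fact \cite{Bach}: $u\in\partial\widehat\beta(x)$ if and only if $u\in B_\beta$ and $u(A)=\beta(A)$ for every upper level set $A=\{i\mid x_i>s\}$ of $x$. Counting hyperplanes would give an exponential value of $V$ here. Instead, we build a single convex function whose gradient records the ranking of the coordinates of the proximal point.

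\begin{theorem}\label{thm:lovasz}
Let $\beta$ be submodular, and let $\phi$ be the support function of a nonempty closed interval, for example $0$, $\mu|\cdot|$ or $\delta_{[0,\infty)}$. Then $g(x)=\widehat\beta(x)+\sum_i\phi(x_i)$ is $16\nu^{3/2}$-controlled.
\end{theorem}
\begin{proof}
Let $x=x(z):=\Prox_{\widehat\beta}(z)$. Since $z-x\in\partial\widehat\beta(x)$, we have $z(A)-\beta(A)\le x(A)$ for all $A$, with equality on the upper level sets of $x$. Consequently
\[
\chi_s(z):=\sum_i\max\{x_i-s,0\}=\max_A\{z(A)-\beta(A)-s|A|\}
\]
is jointly convex in $(z,s)$. The sum of the $k$ largest entries of $x(z)$ equals $\min_s\{ks+\chi_s(z)\}$, so it is convex in $z$. Let $\psi_0(z)$ be the sum of these functions over $k=1,\dots,\nu$.

Group the indices by the value of $x_i$, in decreasing order. This gives an ordered partition $(I_1,\dots,I_l)$. The set of $z$ producing a given ordered partition is the sum of a relatively open cone and a face of $B_\beta$. These finitely many convex sets cover $\R^\nu$, so almost every $z$ is interior to one of them. There the equalities above give
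\begin{equation}\label{average}
x_i(z)=\frac{z(I_j)}{|I_j|}+\text{constant}\qquad(i\in I_j).
\end{equation}
For $i\in I_j$, the derivative $\partial\psi_0/\partial z_i$ is therefore the mean of the integers $\nu+1-k$, where $k$ runs over the consecutive positions that $I_j$ occupies in the decreasing order. These means are multiples of $\frac12$ in $[1,\nu]$, and they decrease strictly with $j$. Thus $\psi_0$ is $\nu^{3/2}$-Lipschitz, and different ordered partitions give gradients at distance at least $\frac12$. Similarly, for fixed $s$ and almost all $z$, no $x_i$ equals $s$, and $\nabla\chi_s(z)$ is the indicator vector of $\{i\mid x_i>s\}$.

Let $p=\Prox_\phi$. As in \cite{Yu}, $P(z)$ is obtained by applying $p$ to each entry of $x(z)$. Indeed, $p$ is nondecreasing, so it creates no new upper level sets, and $z-x$ remains a subgradient of $\widehat\beta$. Now $p'$ equals $0$ inside the interval and $1$ outside it. By \eqref{average}, $P'(z)$ is determined by the ordered partition and by the vectors $\nabla\chi_s(z)$ at the finite endpoints $s$ of the interval. If $P'(y)\ne P'(z)$, then $2\psi_0$ or one of these at most two functions $\chi_s$ has gradients at $y$ and $z$ at distance at least $1$. Lemma~\ref{lem:criterion} applies, and $4(2\nu^{3/2}+2\nu^{1/2})\le16\nu^{3/2}$.
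\end{proof}

Cut functions give the weighted total variation $\sum_{i,j}w_{ij}|x_i-x_j|$, $w_{ij}\ge0$, on any graph. With $\phi=\mu|\cdot|$ they give the fused and clustered lasso regularizers.

\subsection{Spectral functions}

Let $E$ be a finite product of a vector space $\R^k$, spaces of symmetric matrices, and spaces $\R^{N\times N'}$ with $N\le N'$. Let $\lambda:E\to\R^\nu$ list the vector block, the eigenvalues of each symmetric block and the singular values of each rectangular block, in decreasing order within each matrix block. We identify $\R^\nu$ with the diagonal elements of $E$. Let $G$ be the compact group of isometries that acts on the matrix blocks by $X\mapsto QXQ^\top$ and $X\mapsto QXW^\top$, respectively, with $Q,W$ orthogonal.

The \emph{roots} are the linear forms $s_i-s_j$ for $i<j$ in one matrix block, together with $s_i+s_j$ and $s_i$ in a rectangular block. They have norm at most $\sqrt2$, and the reflections in their kernels are induced by $G$. The cone $\Ch:=\lambda(E)$ is the set where all roots are nonnegative. The mapping $\lambda$ is nonexpansive, and the inequalities of Fan and von Neumann give
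\begin{equation}\label{fan}
\ip{v}{\lambda(z)}=\max_{U\in G}\ip{Uv}{z}\qquad(v\in\Ch,\ z\in E).
\end{equation}
Let $\theta$ be a proper lower semicontinuous convex function on $\R^\nu$ that is invariant under these reflections, and let $p:=\Prox_\theta$. Then $g:=\theta\circ\lambda$ is convex and $P(Us)=Up(s)$ for $U\in G$ and $s\in\R^\nu$; see \cite{Lewis}. Qualitative properties such as semismoothness are known to pass from $p$ to $P$ \cite{DSST}. The next result is a quantitative transfer principle.

\begin{theorem}\label{thm:spectral}
If $\theta$ is $V$-controlled on $\Ch$, then $\theta\circ\lambda$ is $61\nu^{3/2}V$-controlled.
\end{theorem}
\begin{proof}
We may assume that there is at least one root.

\emph{Step 1: the Jacobian.} The off-diagonal part of $E$ is an orthogonal sum of subspaces $E_\alpha$ indexed by the roots. For $s_i-s_j$ take the symmetric matrices supported on the positions $(i,j),(j,i)$. For $s_i+s_j$ take the skew ones. For $s_i$ take the matrices supported on the last $N'-N$ entries of row $i$. There is a linear mapping $H\mapsto\Omega_H$ from this sum to the Lie algebra of $G$ such that
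\begin{equation}\label{omega}
\|\Omega_H\|\le2\|H\|,\qquad \Omega_Hs=\alpha(s)H\quad\text{for }H\in E_\alpha,\ s\in\R^\nu.
\end{equation}
Indeed, on each block set $\Omega_HX=AX-XB$ with $A,B$ skew. In the three cases take, respectively, $A_{ij}=B_{ij}=-H_{ij}$; $A_{ij}=-B_{ij}=H_{ij}$; and $A=0$, $B_{ij}=-H_{ij}$ for $j>N$. Extending linearly, we have $\|A\|_F^2+\|B\|_F^2=2\|H\|^2$ on each block, which gives the norm bound.

Let $s$ be interior to $\Ch$. By \eqref{omega}, the mapping $(H,s')\mapsto e^{\Omega_H}s'$ is a local diffeomorphism at $(0,s)$. Hence $\lambda$ is a submersion on an open set of full measure, and preimages of null sets under $\lambda$ are null. Also $P(e^{\Omega_H}s')=e^{\Omega_H}p(s')$. So if $p'(s)$ exists, then
\begin{equation}\label{jac}
P'(s)=p'(s)\oplus\bigoplus_\alpha\frac{\alpha(p(s))}{\alpha(s)}I_{E_\alpha},\qquad P'(Us)=UP'(s)U^{-1}.
\end{equation}
The ratios that occur here lie in $[0,1]$.

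\emph{Step 2: its variation.} Write $s=\lambda(z)$, $\gamma=\min_\alpha\alpha(s)$ and $\epsilon=\|y-z\|$. We claim that for almost all $(y,z)$,
\begin{equation}\label{variation}
\|P'(y)-P'(z)\|\le\|p'(\lambda(y))-p'(s)\|+14\epsilon/\gamma.
\end{equation}
By invariance we may assume $z=s$. The left side is at most $1$, so we may also assume $\epsilon<\gamma/4$. Starting from $U_0=I$ and $s_0=s$, solve
\[
\dot s_t=[U_t^{-1}(y-s)]_{\rm diag},\qquad \dot U_t=U_t\Omega_{H_t},\qquad H_t:=\sum_\alpha\frac{[U_t^{-1}(y-s)]_\alpha}{\alpha(s_t)},
\]
where the brackets denote orthogonal components. Since $\|\dot s_t\|\le\epsilon$, all roots stay above $\gamma/2$, and the solution exists on $[0,1]$ with $U_t\in G$. By \eqref{omega}, the derivative of $U_ts_t$ is $y-s$. Thus $y=U_1s_1$, $s_1=\lambda(y)$ and $\|U_1-I\|\le4\epsilon/\gamma$. It follows that $\|P'(y)-P'(s_1)\|\le8\epsilon/\gamma$. Between $s$ and $s_1$, the numerator and the denominator of each ratio in \eqref{jac} change by at most $\sqrt2\epsilon$. The ratio therefore changes by at most $2\sqrt2\epsilon/(\gamma/2)\le6\epsilon/\gamma$. This proves \eqref{variation}.

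\emph{Step 3: the convex function.} Let $\psi$ be given by Definition~\ref{def:control} for $\theta$. Put $\varrho:=(\nu,\nu-1,\dots,1)$, so that $\|\varrho\|\le\nu^{3/2}$ and $\alpha(\varrho)\ge1$ for every root. All subgradients of $\widehat\psi:=\psi+\sqrt2V\ip{\varrho}{\cdot}$ lie in $\Ch$. By \eqref{fan}, the $G$-invariant functions
\[
\psi_1:=\widehat\psi\circ\lambda,\qquad\psi_2:=\ip{\varrho}{\lambda(\cdot)}
\]
are convex. Moreover, $\psi_1\ge\widehat\psi$ on $\R^\nu$, with equality on $\Ch$. Taking diagonal increments gives $\Theta_{\psi_1}(z)\ge\Theta_\psi(s)$.

Next choose a root with $\alpha(s)=\gamma$, regard it as a vector, and let $e:=2\gamma\alpha/\|\alpha\|^2$. Apply \eqref{fan} with the identity at $s+e$, and with the reflection in $\ker\alpha$ at $s-e$. Since $\alpha(s-e)=-\gamma$, we obtain
\[
\psi_2(s+e)+\psi_2(s-e)-2\psi_2(s)\ge\frac{2\gamma}{\|\alpha\|^2}=\frac{\|e\|^2}{2\gamma}.
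\]
Hence $\Theta_{\psi_2}(z)\ge1/(2\gamma)$. Together with \eqref{variation}, this yields
\[
\|P'(y)-P'(z)\|\le\max\{2V,\ 2\Theta_\psi(s),\ 28/\gamma\}\,\epsilon\le\max\{2V,\ \Theta_{2\psi_1+56\psi_2}(z)\}\,\epsilon.
\]
The Lipschitz constant of $2\psi_1+56\psi_2$ is at most $2V+(2\sqrt2V+56)\nu^{3/2}\le61\nu^{3/2}V$.
\end{proof}

\begin{corollary}\label{cor:examples}
The following functions and their conjugates are controlled with the stated constants. Here $\lambda_i(X)$ are the eigenvalues of $X\in\mathcal S^N$ or the singular values of $X\in\R^{N\times N'}$.
\begin{enumerate}
\item $\sum_i\phi(\lambda_i(X))$, where $\phi$ is closed, proper and convex, $\Prox_\phi'$ has variation at most $v$, $v\ge1$, and $\phi$ is even in the rectangular case: $V=122vN^2$.
\item $\sum_iw_i\lambda_i(X)$, where $w_1\ge\dots\ge w_N$, and $w_N\ge0$ in the rectangular case: $V=976N^3$.
\item The indicator of a second-order cone of any dimension: $V=700$.
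\end{enumerate}
\end{corollary}
\begin{proof}
We apply Theorem~\ref{thm:spectral} and Proposition~\ref{prop:rules}. In case 1, $\theta$ is $2v\sqrt N$-controlled. In case 2, let $\beta(A)=w_1+\dots+w_{|A|}$. For eigenvalues, $\theta=\widehat\beta$. For singular values, $\Prox_\theta$ agrees on $\Ch$ with the proximal mapping of $\widehat\beta+\delta_{\R^N_+}$. Theorem~\ref{thm:lovasz} covers both. In case 3, take $E=\R\times\R^{1\times N'}$ and let $\theta$ be the indicator of $\{(t,s)\mid|s|\le t\}$. Its proximal mapping is affine on the cells cut out by two lines.
\end{proof}

\section{The ALM and the SSN method}\label{sec:alm}

Throughout this section we consider an instance for which $\|\bar z\|<R$ and statements 1--3 of Theorem~\ref{thm:main} hold. We call such an instance \emph{good}.

\subsection{The ALM for problem $(P)$}

For a penalty parameter $\tau\ge1$, the augmented Lagrangian is
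\[
\Phi(x;u):=\max_{u'}\Big\{\ip{u'}{\K x-q}-g^*(u')-\frac1{2\tau}\|u'-u\|^2\Big\}-\ip{a}{x}.
\]
The maximizer is $u^+:=\Prox_{\tau g^*}(u+\tau(\K x-q))$, and $\nabla_x\Phi(x;u)=\K^*u^+-a$. An ALM iteration minimizes $\Phi(\cdot\,;u)$ and replaces $u$ by $u^+$. The SSN method for this subproblem uses the matrices in
\[
\hat\partial^2\Phi(x;u):=\tau\K^*\,\partial\Prox_{\tau g^*}(u+\tau(\K x-q))\,\K.
\]
The next theorem makes the classical rate \cite{Rockafellar} and the nonsingularity result of \cite{WangTang} quantitative.

\begin{theorem}\label{thm:alm}
For a good instance, the following statements hold.
\begin{enumerate}
\item Every subproblem has a minimizer $x$. If $\|u-\bar u\|\le\tau\rho$, then
\[
\|(x,u^+)-(\bar x,\bar u)\|\le\frac{2\kappa}{\tau}\|u-\bar u\|.
\]
If $\tau\ge R/\rho$ and the exact ALM starts at $u=\Prox_{g^*}(0)$, this holds at every iteration.
\item If $\|u-\bar u\|+\tau\|x-\bar x\|<\rho/3$, then every element of $\hat\partial^2\Phi(x;u)$ is positive definite, with condition number at most $4\kappa(\kappa+\tau)$.
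\end{enumerate}
\end{theorem}
\begin{proof}
For any $(x,u)$, the pair $(x,u^+)$ is a KKT point for the data
\begin{equation}\label{shifted}
\big(a+\nabla_x\Phi(x;u),\ q+(u^+-u)/\tau\big).
\end{equation}

By Theorem~\ref{thm:main}, each $a'$ near $a$ equals $\K^*u'$ for some $u'\in\operatorname{dom}g^*$. So $\Phi(x;u)-\ip{a'-a}{x}$ is bounded below in $x$ for all such $a'$, and $\Phi(\cdot\,;u)$ is coercive. At a minimizer, $\K^*(u^+-\bar u)=0$, and monotonicity of $\partial g$ gives $\ip{u^+-\bar u}{u-u^+}\ge0$. Hence both $\|u^+-u\|$ and $\|u^+-\bar u\|$ are at most $\|u-\bar u\|$. The estimate now follows from \eqref{shifted} and statement 2 of Theorem~\ref{thm:main}. The last claim follows from $\|\Prox_{g^*}(0)-\bar u\|\le\|\bar z\|<R$.

In statement 2 we have $\|u^+-\bar u\|<\rho/3$, so the data \eqref{shifted} lie in $\B((a,q),\rho)$. Compare two such points with the same $u$, and write $\Delta a$ for the difference of the gradients. Firm nonexpansiveness gives $\|\Delta u^+\|^2\le\tau\|\Delta a\|\|\Delta x\|$. Therefore
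\[
\|\Delta x\|\le2\kappa\|\Delta a\|+\frac{2\kappa}{\tau}\|\Delta u^+\|\le\Big(2\kappa+\frac{2\kappa^2}{\tau}\Big)\|\Delta a\|+\frac12\|\Delta x\|.
\]
If $\Prox_{\tau g^*}$ has a Jacobian $W$ at $u+\tau(\K x-q)$, it follows that
\[
(4\kappa+4\kappa^2/\tau)^{-1}I\preceq\tau\K^*W\K\preceq\tau I.
\]
Varying $u$ moves this argument through a full neighborhood. The inequalities thus pass, by limits and convex combinations, to all of $\hat\partial^2\Phi(x;u)$.
\end{proof}

\subsection{The SSN method for the KKT system}

The SSN method can also be applied directly to $F(z)=d$, as is done for semidefinite programs in \cite{LWYY}. We pair it with a first-order warm start. The algorithm needs none of the constants $V,R,\sigma,\delta$.

\begin{algo}\label{alg}
Set $z^0=y^0=0$ and $e(z):=\|F(z)-d\|$. For $k=0,1,\dots$, do the following.
\begin{description}
\item[Step 1] Set $z^{k+1}=\frac{k+1}{k+2}\big(z^k-2(F(z^k)-d)\big)$.
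\item[Step 2] Choose $J\in\partial F(y^k)$. Set $\tilde y=y^k-J^{-1}(F(y^k)-d)$ if $J$ is nonsingular, and $\tilde y=y^k$ otherwise.
\item[Step 3] Let $y^{k+1}$ be whichever of $z^{k+1}$ and $\tilde y$ has the smaller value of $e$.
\end{description}
\end{algo}

\begin{theorem}\label{thm:ssn}
For a good instance and $0<\epsilon\le\frac12$, Algorithm~\ref{alg} satisfies $\|y^k-\bar z\|\le\epsilon$ whenever
\[
k\ge\Big\lceil\frac{1728\,m^{3/2}R^3V}{(\sigma\delta)^3}\Big\rceil+\big\lceil\log_2\log_2(1/\epsilon)\big\rceil.
\]
\end{theorem}
\begin{proof}
Step 1 is Halpern's iteration for the nonexpansive mapping $T(z)=z-2(F(z)-d)$. Lieder \cite{Lieder} proved that $\|z^k-T(z^k)\|\le2\|z^0-\bar z\|/(k+1)$. Hence $e(y^k)\le e(z^k)\le R/(k+1)$. The first term in the statement is $k_0:=\lceil2R/\rho\rceil$, so $e(y^{k_0})\le\rho/2$.

Suppose that $e_k:=e(y^k)\le\rho$. By Theorem~\ref{thm:main}, $s:=\|y^k-\bar z\|\le2\kappa e_k\le r$. Moreover, $\tilde y\in\B(\bar z,s)$ and $\|\tilde y-y^k\|\le2\kappa e_k$. Since $F-J$ is $2\ell s$-Lipschitz on $\B(\bar z,s)$,
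\[
e_{k+1}\le\|F(\tilde y)-F(y^k)-J(\tilde y-y^k)\|\le8\kappa^2\ell\,e_k^2\le e_k^2/\rho.
\]
Thus $e_{k_0+j}\le\rho\,2^{-2^j}$ and $\|y^{k_0+j}-\bar z\|\le r\,2^{-2^j}$, where $r\le1$.
\end{proof}

\section{The von Neumann entropy optimization problem}\label{sec:entropy}

We return to the application in \cite{WangTang}:
\begin{equation}\label{entropy}
\min_{X\in\mathcal S^N}\big\{\ip{C}{X}+\mu\Tr(X\log X)\ \big|\ \M_1X=b,\ \M_2X\ge c,\ X\succeq\varepsilon I\big\}.
\end{equation}
Here $\mu\ge0$, $\varepsilon\ge0$, $b\in\R^{k_1}$ and $c\in\R^{k_2}$. We scale the constraints so that $\M:=(\M_1,\M_2)$ has norm at most $1$. Put $\phi(s):=\mu s\log s+\delta_{[\varepsilon,\infty)}(s)$. Then \eqref{entropy} is problem $(P)$ with
\[
g(X,w_1,w_2)=\Tr\phi(X)+\delta_{\{0\}}(w_1)+\delta_{\R_+^{k_2}}(w_2),\quad \K_0X=(X,\M X),\quad q=(0,b,c),
\]
linear term $-C$, and $m=N(N+1)/2+k_1+k_2$. We normalize $\K_0$ to an isometry by the substitution in Remark~\ref{rem:normalize}. Since $I\preceq\K_0^*\K_0\preceq2I$, this changes norms by a factor of at most $\sqrt2$. Only the natural data $(C,b,c)$ will be perturbed.

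\begin{theorem}\label{thm:entropy}
Fix $\mu,\varepsilon\ge0$ and $0<\sigma\le1$. Let $(C,b,c)$ be Gaussian with arbitrary mean and covariance $2\sigma^2I$.
\begin{enumerate}
\item Assumption~\ref{ass} holds and $g$ is $245m$-controlled. Thus, for a given $R$, Theorems~\ref{thm:main}, \ref{thm:alm} and \ref{thm:ssn} apply with constants independent of $\mu$, $\varepsilon$ and $\M$.
\item Let $\mu\le1$ and $\gamma>0$. Suppose that, for every right-hand side within distance $\gamma$ of the realized $(b,c)$, the feasible set is nonempty and its points have trace at most $T$. Then there is a KKT point of size at most
\[
2T+\|C\|+\|c\|+\frac2\gamma\big(2T\|C\|+T^2+N\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We have $d=-\K_0(\K_0^*\K_0)^{-1}C-(I-\Pi)q$, and the two terms are independent. On the range of $\K_0$, the first term has covariance at least $\sigma^2I$, because $\K_0^*\K_0\preceq2I$. A vector orthogonal to this range has the form $v=(-\M^*y,y)$, and $\ip{q}{v}$ has variance $2\sigma^2\|y\|^2\ge\sigma^2\|v\|^2$. This verifies Assumption~\ref{ass}.

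For $\mu>0$, the function $\zeta(s):=s+\mu(1+\log s)$ is an increasing concave bijection from $(0,\infty)$ onto $\R$. So $\Prox_\phi=\max\{\varepsilon,\zeta^{-1}\}$ is convex. For $\mu=0$, $\Prox_\phi(s)=\max\{\varepsilon,s\}$ is convex as well. In both cases its derivative has variation at most $1$. By Corollary~\ref{cor:examples} and Proposition~\ref{prop:rules}, $g$ is controlled with constant $122N^2+1+2\sqrt{k_2}\le245m$.

In statement 2, a minimizer $X$ exists by compactness. The optimal value is a convex function of $(b,c)$. Since $-1\le s\log s\le s^2$, it lies between $-T\|C\|-N$ and $T\|C\|+T^2$ on $\B((b,c),\gamma)$. It therefore has a subgradient $y$ at $(b,c)$ with $\|y\|\le(2T\|C\|+T^2+N)/\gamma$. The subgradient inequality says that $u:=(\M^*y-C,-y)$ belongs to $\partial g(\K_0X-q)$. Also $\K_0^*u=-C$, so this is a KKT point. Finally, $\|\K_0X-q\|\le2T+\|c\|$ and $\|u\|\le\|C\|+2\|y\|$.
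\end{proof}

The constants are uniform in $(\mu,\varepsilon)$, but the exceptional event may depend on them.

\begin{remark}
The random test problems of \cite{WangTang} prescribe $\Tr X=1$ and a set of zero off-diagonal entries. Scale these constraints so that $\M\M^*=I$, and let $\bar b=\M(I/N)$ be the unperturbed right-hand side. Suppose that $\varepsilon\le1/(2N)$ and $\|b-\bar b\|\le1/(4N)$. Then $I/N+\M^*(b'-\bar b)$ is feasible for every $b'\in\B(b,1/(4N))$. So for $\mu\le1$, statement 2 applies with $\gamma=1/(4N)$ and $T=2$, and the size is $O(N^2+N\|C\|)$.
\end{remark}

\begin{remark}
In \cite{WangTang} the entropy is kept as a smooth term of the subproblem. Its Hessian has norm $\mu/\lambda_{\min}(X)$. With $\varepsilon=0$ and the single constraint $\Tr X=1$, the solution is proportional to $e^{-C/\mu}$, and this norm is at least $\mu\exp((\lambda_{\max}(C)-\lambda_{\min}(C))/\mu)$. Theorem~\ref{thm:entropy} shows that such growth is not intrinsic to the perturbed problem. When the entropy is handled through its proximal mapping, the bounds of Theorem~\ref{thm:alm} do not deteriorate as $\mu\downarrow0$.
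\end{remark}

\section{Conclusion}\label{sec:conclusion}

For controlled functions, a Gaussian perturbation of the linear term and the offsets makes KKT points of bounded size strongly regular with polynomial margins, with high probability and uniformly over isometric operators. The proof separates a curvature estimate, valid for all convex problems, from a deterministic property of the proximal mapping. We verified this property with polynomial constants for all Lov\'asz extensions of submodular functions and for a broad class of spectral functions, including the von Neumann entropy with any weight.

The results concern the perturbed instance and require a bound on the size of its solution. Apart from Theorem~\ref{thm:alex}, we do not claim that the exponents are optimal. We have not tested the algorithms numerically.

\end{document}
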